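# How many gangster constraints does the graph partitioning relaxation need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite programming, SDP, relaxation of Wolkowicz and Zhao for partitioning $n$ nodes into $k$ sets of given sizes has $n\binom k2+1$ equality constraints. We ask how many are needed by any SDP that returns exactly the same bound and in which the edge weights enter only the objective, linearly. The matrix variable may have arbitrarily large order. Suppose that every set has at least $k+4$ nodes, that $d$ different sizes occur, and that $\ell$ of them occur more than once. With $g=\binom d2+\ell$, the least number of constraints lies between $g(n-8kn^{2/3})$ and $gn+1$. Thus, for distinct sizes and $k=o(n^{1/3})$, only a vanishing fraction of the gangster constraints can be saved. The proof passes from a face of the relaxation to a matrix completion cone, and degenerates an arbitrary representation to one that respects diagonal scaling.

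*MSC:* 90C22; 90C27; 15A83

*Keywords:* Graph partitioning; Gangster operator; Semidefinite lifts; Lower bounds

## 1. Introduction

In this paper we study how far the SDP relaxation of Wolkowicz and Zhao [14] for the graph partitioning problem, GP, can be compressed. After facial reduction it has a matrix variable of order $(k-1)(n-1)+1$ and $n\binom k2+1$ equations, expressed by a *gangster operator*. The number of equations is the order of the Schur complement system in an interior-point method. The size of the Newton systems is what led to the use of conjugate gradients in [14].

The gangster equations are linearly independent [14, Lemma 4.2], but this says little about other formulations. For example, the program $\min\{\operatorname{trace}AX: 0\preceq X\preceq I,\ \operatorname{trace}X=k\}$ has $\binom{n+1}2+1$ independent equations in standard form. Its value is the least eigenvalue of the $k$th additive compound of $A$, so it is also an SDP with one equation.

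We show that nothing of this kind happens for GP. Let $d$ be the number of different set sizes, $\ell$ the number of sizes that occur more than once, and $g=\binom d2+\ell$. If all sizes are at least $k+4$, then the least number $\nu(m)$ of equations in an exact formulation of the bound, of any order, satisfies

$$g\,(n-8kn^{2/3})\ \le\ \nu(m)\ \le\ gn+1. \tag{1.1}$$

The upper bound comes from permuting sets of equal size. For $k=o(n^{1/3})$, this symmetry is therefore asymptotically the only source of savings.

### 1.1. Background

Fix $k\ge2$ and sizes $m=(m_1,\dots,m_k)$, where $m_1\ge\dots\ge m_k\ge k+4$ and $\sum m_i=n$. Given edge weights $A=(a_{uu'})_{u<u'}$, GP asks for a partition with these sizes that minimizes the weight of the cut edges. By [14, Theorem 3.1 and (4.3)], the feasible points of the relaxation are the Gram matrices of a unit vector $v_0$ and vectors $v_{ui}$ with

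$$\sum_i v_{ui}=v_0,\qquad \sum_u v_{ui}=m_iv_0,\qquad \langle v_{ui},v_{uj}\rangle=0\quad(i\ne j). \tag{1.2}$$

The last equations are the gangster constraints. Put $Z_{uu'}=\sum_i\langle v_{ui},v_{u'i}\rangle$, and let $\mathcal Z$ be the compact convex set of all such matrices $Z$. The bound is

$$\mu(A)=\min_{Z\in\mathcal Z}\ \sum_{u<u'}a_{uu'}(1-Z_{uu'}).$$

**Definition 1.1.** A *formulation* of order $M$ with $r$ equations is an identity

$$\mu(A)=\gamma(A)+\inf\{\operatorname{trace}\mathcal C(A)Y:\ \mathcal AY=b,\ Y\in\mathcal S^M_+\}, \tag{1.3}$$

valid for all positive weights $A$. Here $\gamma$ and $\mathcal C$ are linear, and the linear map $\mathcal A:\mathcal S^M\to\mathbb R^r$ and the vector $b$ do not depend on $A$. The least possible $r$ is denoted $\nu(m)$.

Several semidefinite blocks, nonnegative variables and free variables can be included in (1.3) without further equations. A general linear inequality costs one equation.

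Some equivalent formulations are known. For equipartition, the vector lifting is equivalent to a matrix lifting of order $n$; see Sotirov [11], and [4] for a related symmetry reduction. A formulation of order $n$ for unequal bisection is given in [12]. Our upper bound is a routine extension of the equipartition reduction.

Lower bounds for semidefinite lifts mostly concern the order of the matrix [6,8,9] or of its largest block [1]; see the survey [5]. They do not limit $r$ when $M$ is free. Properties of spectrahedra, such as the exposedness of their faces [10], can show that a lift needs some auxiliary variable, but we need to count these variables. We know of no earlier lower bound on $\nu(m)$.

Our proof uses facial reduction [3], the role of chordless cycles in matrix completion [7], and degeneration along a generic weight vector, as in the theory of Gröbner bases [13].

### 1.2. Outline

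Section 2 proves the upper bound and translates formulations into representations of cones. Section 3 derives from $\mathcal Z$ a model cone with almost $gn$ orthogonality constraints. Section 4 shows that any representation of this cone needs nearly that many equations. The final bound is Theorem 5.1, and we conclude in Section 6.

## 2. Preliminary reductions

### 2.1. Sets of equal size

Group the indices $1,\dots,k$ into *classes* $I=1,\dots,d$ by size. Class $I$ has $k_I$ members of size $m_{(I)}$, with $m_{(1)}>\dots>m_{(d)}$. It is *repeated* if $k_I\ge2$. All vectors below lie in a Euclidean space of sufficiently large dimension.

An *aggregated solution* consists of a unit vector $v_0$, vectors $y_{uI}$ for all classes, and vectors $z_{uI}$ for the repeated classes. They must satisfy the node equations

$$\sum_Iy_{uI}=v_0,\qquad \langle y_{uI},y_{uJ}\rangle=0\quad(I\neq J),\qquad \|z_{uI}\|^2=\|y_{uI}\|^2, \tag{2.1}$$

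and the size equations

$$\sum_uy_{uI}=k_Im_{(I)}v_0,\qquad \sum_uz_{uI}=0. \tag{2.2}$$

We write $x_{uI}=\|y_{uI}\|^2=\langle y_{uI},v_0\rangle$. Terms involving $z_{uI}$ are omitted when $k_I=1$.

**Lemma 2.1.** *The set $\mathcal Z$ consists of the matrices*

$$Z_{uu'}=\sum_I\Big[\tfrac1{k_I}\langle y_{uI},y_{u'I}\rangle+\big(1-\tfrac1{k_I}\big)\langle z_{uI},z_{u'I}\rangle\Big] \tag{2.3}$$

*given by aggregated solutions. Consequently $\nu(m)\le gn+1$.*

**Proof.** Given (1.2), take $y_{uI}=\sum_{i\in I}v_{ui}$ and

$$z_{uI}=(1-1/k_I)^{-1/2}\bigoplus_{i\in I}(v_{ui}-y_{uI}/k_I).$$

Conversely, given an aggregated solution, take for $i\in I$

$$v_{ui}=y_{uI}/k_I\ \oplus\ k_I^{-1/2}\,z_{uI}\otimes(e_i-e/k_I).$$

Here $e_i$ and $e$ are the unit and all-ones vectors of $\mathbb R^I$, and the second summand lies in a new orthogonal space for each class. In both directions, expanding the inner products gives the required equations and (2.3).

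The conditions on $y$ are those of (1.2) for $d$ sets. After the facial reduction of [14] they take $n\binom d2+1$ equations. For each repeated class, write the Gram matrix of the $z_{uI}$ as $VRV^T$, where $R\succeq0$ and the columns of $V$ span $e^\perp\subset\mathbb R^n$. Its diagonal takes $n$ more equations. □

### 2.2. Representations of cones

A convex cone has a *standard representation of type $(M,r)$* if it is a linear image of $\{Y\succeq0:\mathcal AY=0\}$, with order at most $M$ and at most $r$ equations. It has an *LMI representation of type $(M,r)$* if it equals $\{c:\exists y,\ F(c,y)\succeq0\}$, where $F$ is linear, of order at most $M$, and $y$ has at most $r$ components. A star denotes the dual cone.

**Lemma 2.2.**

(a) *If $K$ has a standard representation, then its faces and linear images have standard representations of the same type. Also, $K^*$ has an LMI representation of that type in which*

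$$F(0,y)\succeq0\ \Rightarrow\ F(0,y)=0. \tag{2.4}$$

(b) *If $C$ has nonempty interior and an LMI representation, then this representation can be made strictly feasible without increasing its type or losing (2.4). Also, $C^*$ has a standard representation of that type.*

**Proof.** (a) The claim for linear images is clear. The preimage of a face is obtained by restricting $Y$ to a face $V\mathcal S_+V^T$ of the semidefinite cone. This substitution adds no equation.

By the same substitution, we may assume that $\mathcal AY_0=0$ for some $Y_0\succ0$. Let $\pi$ be the map onto $K$. Strong duality gives $K^*=\{c:\exists y,\ \pi^*c+\mathcal A^*y\succeq0\}$. Since $\mathcal A^*y\perp Y_0$, (2.4) holds.

(b) Let $U$ be the largest range of a feasible matrix $F(c,y)$. The subspace $\{(c,y):\operatorname{range}F(c,y)\subset U\}$ contains all feasible pairs, so it projects onto the whole $c$-space. Parametrize it by $c$ and at most $r$ further variables, and restrict $F$ to $U$. This gives the strictly feasible representation.

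By strong duality, $x\in C^*$ if and only if $F^*(Y)=(x,0)$ for some $Y\succeq0$. This is a standard representation. □

From now on, $K$ is the closed cone generated by the points $(1,(1-Z_{uu'})_{u<u'})$, $Z\in\mathcal Z$. Affine functions of $Z$ extend to linear functions on $K$.

**Lemma 2.3.** *A formulation of order $M$ with $r$ equations yields a standard representation of $K$ of type $(M+1,r)$.*

**Proof.** Let $\mu'(A)$ be the right side of (1.3), now for all real $A$, and let $D=\{(\tau,A):\tau+\mu'(A)\ge0\}$. After facial reduction, (1.3) is strictly feasible. Hence $D$ has the LMI representation

$$\mathcal C(A)-\mathcal A^*y\succeq0,\qquad \tau+\gamma(A)+b^Ty\ge0.$$

It has nonempty interior, so $D^*$ has a standard representation of type $(M+1,r)$.

We have $e^TZe=\sum m_i^2$ on $\mathcal Z$. Therefore the point $c_0=(-\sum_{i<j}m_im_j,\ e)$, with all weights equal to one, is orthogonal to $K$. The cones $D$ and $K^*$ contain $c_0$ and agree near it, so they have the same normal cone there. Thus $D^*\cap c_0^\perp=K^{**}\cap c_0^\perp=K$. So $K$ is a face of $D^*$, and Lemma 2.2(a) applies. □

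## 3. Geometry

The objective sees only $Z$, so we first recover more information from $Z$ on suitable faces.

Call a function of aggregated solutions *visible* on a face of $\mathcal Z$ if it agrees with an affine function of $Z$ on all solutions whose $Z$ lies in that face. If a visible function is nonnegative there, its zeros define a smaller face. We then say that we *impose* its vanishing.

### 3.1. Terminals

Choose distinct nodes $t_1,\dots,t_k$, the *terminals*. For $i$ in a repeated class $I$, put $\rho_i=z_{t_iI}$.

**Lemma 3.1.** *The conditions $y_{t_iI}=v_0$ for $i\in I$, together with $\sum_{i\in I}\rho_i=0$ for repeated $I$, define a face $\mathcal F_0$ of $\mathcal Z$. On it, all $x_{uI}$ and all $\langle z_{uI},\rho_i\rangle$ with $i\in I$ are visible.*

**Proof.** Suppose that the classes $J<I$ have been treated. Impose $x_{t_iJ}=0$ for $i\in I$ and $J<I$. By (2.2) and (2.3),

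$$(Ze)_{t_i}=\sum_Jm_{(J)}x_{t_iJ}\le m_{(I)}.$$

Imposing equality gives $x_{t_iI}=1$, that is, $y_{t_iI}=v_0$. Now

$$\sum_{i,j\in I}Z_{t_it_j}=k_I+(1-1/k_I)\Big\|\sum_{i\in I}\rho_i\Big\|^2,$$

so for repeated $I$ we can impose $\sum_{i\in I}\rho_i=0$. Finally,

$$Z_{ut_i}=x_{uI}/k_I+(1-1/k_I)\langle z_{uI},\rho_i\rangle,$$

and the sum of these entries over $i\in I$ is $x_{uI}$. □

The known argument by chains of faces, see [5,6], now bounds the order.

**Corollary 3.1.** *Every formulation has order $M\ge(d-1)(n-k-1)$. For distinct sizes, the order in [14] is thus within $k(k-1)$ of the minimum.*

**Proof.** On $\mathcal F_0$, the numbers $x_{uI}$ for the nonterminals lie in the transportation polytope with row sums $1$ and column sums $k_I(m_{(I)}-1)$. Every vertex of this polytope comes from a partition, so the polytope is an affine image of $\mathcal F_0$. Its dimension is $j=(d-1)(n-k-1)$, and its cone has a chain of $j+2$ faces. The maximum ranks on their preimages are strictly increasing and lie between $0$ and $M+1$. Hence $j\le M$. □

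### 3.2. The model cone

Call an index $p$ *large* if $m_p>512k^2$. For each large $p$, Bertrand's postulate gives a prime $q$ with

$$(m_p^2/k)^{1/3}\le q\le2(m_p^2/k)^{1/3}.$$

Put $s=\lfloor m_p/q\rfloor-2k+1$. We suppress the dependence of $q$ and $s$ on $p$. Then

$$q>64k,\qquad qs\ge m_p-4(km_p)^{2/3}>0,\qquad s\le(km_p)^{1/3}\le q. \tag{3.1}$$

Let $P$ be the class of $p$. The *channels* of $p$ are the symbols $y_I$ for $I\ne P$, and $z_I$ for repeated $I$. Number them $\chi=1,\dots,\kappa$, where $\kappa=d-1+\ell\le k-1$. The $y$-channels, if any, form one *group*. Each $z$-channel is a group by itself.

Each channel has $q$ *primary probes* $(\chi,\alpha)$ and $q$ *secondary probes* $(\chi,\alpha)'$, where $\alpha\in\mathbb Z_q$. A *block* consists of the probes of one group of one large index.

For $\alpha\in\mathbb Z_q$ and $0\le\beta<s$, the *line* $(\alpha,\beta)$ consists of the pair

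$$(\chi,\alpha+\chi\beta),\qquad(\chi,\alpha)'$$

from each channel. There are $qs$ lines, and each probe lies on $s$ of them.

The *model cone* $\mathcal K$ consists of the block diagonal positive semidefinite matrices $(\langle\phi_b,\phi_{b'}\rangle)$, indexed by the probes, such that

$$\langle\phi_b,\phi_{b'}\rangle=0,\qquad \langle\phi_b+\phi_{b'},\phi_c+\phi_{c'}\rangle=0. \tag{3.2}$$

The first equation is required whenever $b,b'$ is the pair of a line in one channel. The second is required whenever, in addition, $c,c'$ is the pair of that line in another channel of the same group.

**Theorem 3.1.** *If $K$ has a standard representation of type $(M,r)$, then so does $\mathcal K$.*

**Proof.** Fix a partition $\mathcal V_1,\dots,\mathcal V_k$ of the given sizes with $t_p\in\mathcal V_p$. Besides the terminals, choose the following distinct nodes:

- four *reserve* nodes in each set;
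- for each ordered pair of classes $I\neq J$, a *reference* node $f_{IJ}$ in a set of class $J$;
- in each large set, a *base* node $o_p$, one node for each probe, and one node for each line.

There is room, because $m_k\ge k+4$ and, for large $p$,

$$k+5+2\kappa q+qs\le q(s+2k-1)\le m_p.$$

*1. The size equations can be restored.* Choose unit vectors $\rho_i$ with sum zero over each repeated class. The *home position* of $u\in\mathcal V_p$, where $p\in P$, has $y_{uP}=v_0$, has $z_{uP}=\rho_p$ if $P$ is repeated, and has all other vectors zero. Suppose that the nonreserve nodes satisfy (2.1) and are sufficiently close to home. We claim that the reserve nodes can complete them to an aggregated solution.

Let $E_I$ be the total deviation from home of the vectors $y_{uI}$ of the nonreserve nodes. Then $\sum_IE_I=0$. For each $I<d$, choose unit vectors $w,w'$ with

$$(w+w')/2=-(E_1+\dots+E_I).$$

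Take one unused reserve node from class $I$ and one from class $I+1$. Give the first $y_I=(v_0+w)/2$ and $y_{I+1}=(v_0-w)/2$, and give the second the same with $w'$. Their other $y$-vectors are zero, and their $z$-vectors are arbitrary of the right length. Leave the $y$-vectors of the remaining reserve nodes at home. The first equation of (2.2) now holds.

For repeated $I$, the home values of $z_{uI}$ sum to zero over the nonreserve nodes. At most four of the nodes just used have $z_{uI}\ne0$. So the sum to be cancelled has norm less than $5$. At least $4k_I-2\ge6$ reserve nodes of class $I$ remain, and their $z_{uI}$ are arbitrary unit vectors. They can cancel this sum, which proves the claim.

*2. A nominal solution.* Choose $0<\sigma<1/d$ and orthogonal vectors $\eta_1,\dots,\eta_d$ with $\|\eta_I\|^2=\langle\eta_I,v_0\rangle=\sigma$. These vectors and $v_0$ are linearly independent.

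Give $f_{IJ}$ the vectors $y_I=\eta_I$ and $y_J=v_0-\eta_I$, with its other $y$-vectors zero. Give $o_p$ the vectors $y_I=\eta_I$ for $I\ne P$, with $y_P$ determined by (2.1). For these nodes, put

$$z_{uI}=\lambda_{uI}\,\rho_{i(u,I)}. \tag{3.3}$$

Here the constant $\lambda_{uI}$ is the length of the vector $y_{uI}$ just chosen. The index $i(u,I)$ is $p$ if $u\in\mathcal V_p$ with $p\in I$, and otherwise it is the first member of $I$.

Leave the other nonreserve nodes at home. Fix $\sigma$ so small that Step 1 applies to this configuration and to all nearby ones satisfying (2.1).

*3. A face.* Return to arbitrary solutions over $\mathcal F_0$. By Lemma 3.1, $\|z_{uI}-\lambda_{uI}\rho_{i(u,I)}\|^2$ is visible. Impose (3.3) for the reference and base nodes. Also impose $x_{f_{IJ}J'}=0$ for $J'\notin\{I,J\}$.

Write $\eta_{IJ}=y_{f_{IJ}I}$. Subtracting visible terms from $Z_{uf_{IJ}}$ shows that

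$$\langle y_{uI},\eta_{IJ}\rangle/k_I-\langle y_{uJ},\eta_{IJ}\rangle/k_J \tag{3.4}$$

is visible for every $u$. Taking $u=f_{IJ'}$ shows that $\|\eta_{IJ}-\eta_{IJ'}\|^2$ is visible. Impose that $\eta_{IJ}$ is independent of $J$, and call it $\eta_I$.

Multiplying (3.4) by $k_J$ and summing over $J\ne I$ gives

$$(k/k_I)\langle y_{uI},\eta_I\rangle-\langle v_0,\eta_I\rangle.$$

Hence $\|y_{uI}-\eta_I\|^2$ is visible, and we impose $y_{o_pI}=\eta_I$ for $I\ne P$. When $d=1$ there are no reference nodes or $y$-channels, and only (3.3) is needed.

For $u$ in a large set $\mathcal V_p$, define the *displacement* $\delta_u=(\delta_{u\chi})_\chi$. Its components are $y_{uI}-y_{o_pI}$ for $I\ne P$, and $z_{uI}-z_{o_pI}$ for repeated $I$. We have shown that every $\|\delta_{u\chi}\|^2$ is visible.

By (2.3), the visible quantity

$$D_{uu'}=Z_{uu'}-Z_{uo_p}-Z_{u'o_p}+1$$

is a positive definite inner product of $\delta_u$ and $\delta_{u'}$. We may therefore impose, for the node $u$ of each line $\Lambda$,

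$$\delta_u=\sum_{b\in\Lambda}\delta_b. \tag{3.5}$$

Let $\mathcal F$ be the resulting face of $K$.

*4. The Gram matrices of the probes.* After eliminating $y_P$, equations (2.1) read

$$\langle y_I,y_J\rangle=0,\quad \|y_I\|^2=\langle y_I,v_0\rangle\quad(I\ne J,\ \ I,J\neq P),\qquad \|z_I\|^2=\langle y_I,v_0\rangle\quad(I\text{ repeated}).$$

The base node satisfies them. So in terms of a displacement, each has the form $B(\delta,\delta)+l(\delta)=0$, with $l$ linear and $B(\delta,\delta')=\langle\delta_\chi,\delta'_{\chi'}\rangle$. There is one equation for each pair $\chi\le\chi'$ of channels in a common group. If the probes satisfy these equations, then the line node (3.5) satisfies them exactly when

$$\sum_{b,b'\in\Lambda,\ b\ne b'}\langle\delta_{b\chi},\delta_{b'\chi'}\rangle=0\qquad(\chi\le\chi'\text{ in a common group}). \tag{3.6}$$

Let $\mathcal Q$ be the cone of Gram matrices of families $(\delta_{b\chi})$, indexed by the probes and channels, that satisfy (3.6) for all lines. It contains the identity. Every solution over $\mathcal F$ gives a member of $\mathcal Q$.

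Conversely, let $G\in\mathcal Q$ be positive definite. We show that $\varepsilon G$ comes from a solution over $\mathcal F$ for all small $\varepsilon>0$. Start with the nominal solution, and let $U$ be the span of $v_0$, the $\eta_I$ and the $\rho_i$.

The forms $l$ are linearly independent on $U^\kappa$. Indeed, in the $y$-equations, the component in channel $y_I$ is paired with the independent vectors $2\eta_I-v_0$ and $\eta_J$, $J\ne I,P$. The component in channel $z_I$ occurs only in its own equation, where it is paired with $2z_{o_pI}\ne0$.

Hence, for each probe $b$, we can choose $\psi_b\in U^\kappa$ so that each $-l(\psi_b)$ equals the value that $G$ assigns to the corresponding $B(\delta_b,\delta_b)$. For small $\varepsilon$, the matrix $\varepsilon G-\varepsilon^2\operatorname{Gram}(\psi)$ is positive definite. It is therefore the Gram matrix of vectors $h_{b\chi}\perp U$. Put $\delta_b=\varepsilon\psi_b+h_b$.

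These displacements have Gram matrix $\varepsilon G$, and the probes satisfy (2.1). By (3.6), so do the line nodes defined by (3.5). Step 1 completes the solution, and all the imposed conditions hold.

*5. Passing to $\mathcal K$.* Consider the visible quantities $D_{bb'}$, for $b,b'$ in a common block, together with

$$\iota=\sum_b\ \sum_{\chi\text{ not the channel of }b}\|\delta_{b\chi}\|^2.$$

They define a linear map $\Phi$ on $\mathcal F$ and a linear map $\Psi$ on $\mathcal Q$. Since $\sum_bD_{bb}>0$ on $\mathcal Q\setminus\{0\}$, the cone $\Psi(\mathcal Q)$ is closed and pointed. By Step 4, it is the closure of $\Phi(\mathcal F)$. Thus $\Phi(\mathcal F)^*$ has nonempty interior, and its dual is $\Psi(\mathcal Q)$. Parts (a) and (b) of Lemma 2.2 give $\Psi(\mathcal Q)$ a standard representation of type $(M,r)$.

On the face $\iota=0$ of $\Psi(\mathcal Q)$, each probe keeps only the component $\phi_b$ in its own channel. Then (3.6) becomes (3.2). Within a block, $D_{bb'}$ is a positive constant times $\langle\phi_b,\phi_{b'}\rangle$. The constant is $1/k_P$ for different $y$-channels, $1/k_P+1/k_I$ for channel $y_I$, and $1-1/k_I$ for channel $z_I$. So this face is linearly isomorphic to $\mathcal K$. □

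## 4. Degeneration to a completion problem

Let $N$ be the number of probes. We define a graph $\Gamma$ on them, with one edge for each equation in (3.2). For the first type of equation the edge is $bb'$. For the second type it joins the two primary probes.

Since $q$ is prime and $1\le\chi<q$, each edge determines its line. So these edges are distinct. The other three pairs in an equation of the second type are not edges of $\Gamma$. A block with $h$ channels has

$$E=\binom{h+1}2qs\ \text{ edges},\qquad\text{and maximum degree }\ \Delta=hs. \tag{4.1}$$

Let $H$ consist of the pairs within blocks that are not edges of $\Gamma$. Let $\mathbb R^H$ be the space of symmetric $N\times N$ matrices supported on $H$ and the diagonal. Write the equation of an edge $a\in\Gamma$ as $\operatorname{trace}A_aG=0$, where $A_a$ has entry $1$ at $a$. The dual of the projection of $\mathcal K$ to $\mathbb R^H$ is

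$$C=\Big\{c\in\mathbb R^H:\ \exists y,\ c+\sum_{a\in\Gamma}y_aA_a\succeq0\Big\}. \tag{4.2}$$

This follows from strong duality, since $I\in\mathcal K$. The cone $C$ has $I$ in its interior. It is pointed, because the $A_a$ have zero diagonal and $y_a$ is the entry at $a$ of the matrix in (4.2).

Let $C_H\subset\mathbb R^H$ be the closed pointed cone of matrices whose entries on $H$ and the diagonal have a positive semidefinite completion.

By a *lift* of a cone in $\mathbb R^H$ we mean a subspace $L\subset\mathcal S^M$ and a linear map $\pi:L\to\mathbb R^H$ such that:

- $\pi(L\cap\mathcal S^M_+)$ is the given cone;
- $L$ contains a positive definite matrix;
- $W=\ker\pi$ contains no nonzero positive semidefinite matrix.

By compactness, the last condition implies

$$\|X\|\le\text{const}\cdot\|\pi X\|\qquad(X\in L\cap\mathcal S^M_+). \tag{4.3}$$

A lift is *graded* by $\omega_1,\dots,\omega_M\in\mathbb R^N$ if $L$ is spanned by homogeneous matrices and $\pi$ preserves degrees. Here the entry $X_{ij}$ has degree $\omega_i+\omega_j$, and the coordinate $c_{bb'}$ has degree $e_b+e_{b'}$.

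**Lemma 4.1.** *If $C$ has a lift with kernel of dimension $r$, then $C_H$ has a graded lift $(L_0,\pi_0)$ with kernel of dimension $r$. All $\omega_i$ are nonnegative and nonzero, and $\pi_0B_0=I$ for some positive definite $B_0\in L_0$.*

**Proof.** For a vector $w$ and $t>0$, let $t^w\cdot c$ be the matrix with entries $t^{w_b+w_{b'}}c_{bb'}$. Let $w\in\mathbb Z^N$ be larger on every primary probe than on every secondary probe. It is specified further in Step 4. All limits are taken as $t\downarrow0$.

*1. The limit cone.* The cone $C_t=t^{-w}\cdot C$ has the description (4.2), with the entries of $A_a$ outside $a$ multiplied by positive powers of $t$. Therefore:

(i) if $c_t\in C_t$ and $c_t\to c$, then $c\in C_H$;

(ii) each $c\in\operatorname{int}C_H$ lies in $C_t$ for all small $t$.

For (i), the positive semidefinite matrices in the description have bounded trace, and any limit point is a completion of $c$. For (ii), take $y$ from a block diagonal positive definite completion of $c$.

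*2. Normalizing the lift.* Let $(L,\pi)$ be the given lift. The point $t^w\cdot I$ is interior to $C$. So the set $\{X\in L:X\succeq0,\ \pi X=t^w\cdot I\}$ contains a positive definite matrix, and it is compact by (4.3). Let $B(t)$ be its unique member of maximum determinant. Optimality gives $B(t)^{-1}\perp W$. It follows that, for $X\in L\cap\mathcal S^M_+$ and $\lambda>0$,

$$\lambda I-t^{-w}\cdot\pi X\in C_t\quad\Rightarrow\quad X\preceq\lambda M\,B(t). \tag{4.4}$$

Indeed, the hypothesis gives $X'\succeq0$ with $X+X'\in\lambda B(t)+W$, and hence $\operatorname{trace}B(t)^{-1}X\le\lambda M$.

Take $\lambda$ with $\lambda I-2^w\cdot I\succ0$. Then (4.4) gives

$$B(2t)\preceq\lambda M\,B(t). \tag{4.5}$$

The function $B$ is semialgebraic. Near $0$, a semialgebraic function of $t>0$ is either zero or asymptotic to a nonzero multiple of a rational power of $t$ [2]. For $\zeta\ne0$, let $\operatorname{ord}\zeta$ be this exponent for $(\zeta^TB(t)\zeta)^{1/2}$, and put $\operatorname{ord}0=\infty$.

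By the triangle inequality, the sets $\{\zeta:\operatorname{ord}\zeta\ge\tau\}$ are nested subspaces. After a fixed congruence of $L$, we may assume that they are coordinate subspaces. With $\xi_i=\operatorname{ord}e_i$, we then have

$$\operatorname{ord}\zeta=\min\{\xi_i:\zeta_i\ne0\}. \tag{4.6}$$

The positive definite matrices $B_t=t^{-\xi}\cdot B(t)$ have bounded diagonal and are semialgebraic in $t$. So they converge to some $B_0\succeq0$.

We claim that $B_0\succ0$. Taking limits in (4.5) gives $2^\xi\cdot B_0\preceq\lambda MB_0$. Hence $\ker B_0$ is invariant under $\operatorname{Diag}(2^{\xi_i})$. If this kernel were nonzero, it would contain a vector $\zeta\neq0$ supported on indices with a common value $\xi_i=\tau$. Then $t^{-2\tau}\zeta^TB(t)\zeta\to0$, contrary to (4.6).

*3. The limit lift.* Consider the subspaces

$$\mathcal G_t=\{(t^{-\xi}\cdot X,\ t^{-w}\cdot\pi X):X\in L\}.$$

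Give the coordinates the scalar degrees $\xi_i+\xi_j$ and $w_b+w_{b'}$, and take a basis of $\mathcal G_1$ in echelon form with respect to decreasing degree. This shows that $\mathcal G_t$ converges to a subspace $\mathcal G_0$ of the same dimension, spanned by homogeneous pairs. It contains $(B_0,I)$.

Suppose that $(X,c)\in\mathcal G_0$ and $X\succeq0$. Choose $(X_t,c_t)\in\mathcal G_t$ converging to it. For $\varepsilon>0$ and small $t$ we have $X_t+\varepsilon B_t\succ0$, so $c_t+\varepsilon I\in C_t$. By (i) and the closedness of $C_H$, we get $c\in C_H$. In particular, $(0,c)\in\mathcal G_0$ implies $\pm c\in C_H$, so $c=0$. Thus $\mathcal G_0$ is the graph of a linear map $\pi_0$ on a subspace $L_0$.

Conversely, let $c\in\operatorname{int}C_H$. By (ii), there are $X_t\succeq0$ with $(X_t,c)\in\mathcal G_t$. If $\lambda I-c\succ0$, then (4.4) gives $X_t\preceq\lambda MB_t$. A limit point of the $X_t$ is a positive semidefinite preimage of $c$ under $\pi_0$.

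So $\pi_0$ is onto, and its kernel $W_0$ has dimension $r$. This kernel contains $\lim t^{-\xi}\cdot W$, and by dimension it equals this limit. Since $t^{-\xi}\cdot W\perp B_t^{-1}$, we obtain $W_0\perp B_0^{-1}$. Thus $W_0$ contains no nonzero positive semidefinite matrix. By (4.3), $\pi_0(L_0\cap\mathcal S_+^M)$ is closed, so it equals $C_H$.

*4. The choice of $w$.* Let $f_1,\dots,f_M,e_1,\dots,e_N$ be the standard basis of $\mathbb R^M\oplus\mathbb R^N$. Let $\mathcal D$ be the finite set of differences between vectors of the forms $f_i+f_j$ and $e_b+e_{b'}$. For each subset of $\mathcal D$ whose span meets $\mathbb R^N$ nontrivially, fix a nonzero vector of the intersection. Choose $w$ orthogonal to none of these vectors. This is possible because the earlier conditions on $w$ define a nonempty open cone. The choice uses only the order $M$ of the lift, so it can be made at the outset.

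Let $\Sigma$ be the span of the members of $\mathcal D$ that are orthogonal to $(\xi,w)$. By the choice of $w$, we have $\Sigma\cap\mathbb R^N=\{0\}$. So there is a linear map $\theta:\mathbb R^M\oplus\mathbb R^N\to\mathbb R^N$ that vanishes on $\Sigma$ and is the identity on $\mathbb R^N$. Put $\omega_i=\theta(f_i)$. Coordinates of equal scalar degree now have equal vector degree. Hence the lift is graded.

Finally, for $\zeta\in\mathbb R^N_+$, multiply each entry $(B_0)_{ij}$ by $t^{\langle\zeta,\omega_i+\omega_j\rangle}$. The result lies in $L_0\cap\mathcal S_+^M$ and has image $t^\zeta\cdot I$. By (4.3) it is bounded, and it tends to zero when $\zeta=e$. Since $(B_0)_{ii}>0$, this gives $\omega_i\ge0$ and $\omega_i\ne0$. □

Fix a homogeneous basis of $W_0$. The *support* of a basis element is the support of its degree, which is a set of probes.

**Lemma 4.2.** *If four probes induce a cycle in $H$, then some basis element has a support that lies among these probes and has at least two members.*

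**Proof.** Suppose not. Name the probes $1,2,3,4$ in cyclic order. Call a nonzero degree *left* if its support lies in $\{1,2\}$, and *right* if it lies in $\{3,4\}$. Call it *mixed* if its support lies in $\{1,2,3,4\}$ and it is neither left nor right.

By assumption, $\pi_0$ is injective on the components of mixed degree. The only coordinates of mixed degree in $\mathbb R^H$ are $c_{23}$ and $c_{14}$. So the mixed part of $X\in L_0$ is a linear function of these two coordinates of $\pi_0X$. In particular, $B_0$ has zero mixed part. Its diagonal is positive, so no $\omega_i$ is mixed.

Since the $\omega_i$ are nonnegative and nonzero, the principal submatrix of $X\in L_0$ on the left and right indices has the form

$$\begin{bmatrix}X_1&R\\R^T&X_2\end{bmatrix},$$

where $X_1$, $X_2$ and $R$ give exactly the left, right and mixed parts of $X$. Each of these parts, padded with zeros, belongs to $L_0$.

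Take $\zeta=(1,1,1,1)$ and $\tilde\zeta=(-1,1,1,-1)$, extended by zeros. Let $X,\tilde X\succeq0$ in $L_0$ be preimages of the projections of $\zeta\zeta^T$ and $\tilde\zeta\tilde\zeta^T$ to $\mathbb R^H$. Both projections have $c_{23}=c_{14}=1$, so $R=\tilde R$. Positive semidefiniteness gives $\operatorname{range}R\subset\operatorname{range}X_1$ and $\operatorname{range}R^T\subset\operatorname{range}\tilde X_2$. Hence, for large $\lambda$,

$$\begin{bmatrix}\lambda X_1&R\\R^T&\lambda\tilde X_2\end{bmatrix}\succeq0.$$

Padded with zeros, this matrix lies in $L_0$. Its image $c\in C_H$ satisfies

$$c_{11}=c_{22}=c_{12}=\lambda,\qquad c_{33}=c_{44}=-c_{34}=\lambda,\qquad c_{23}=c_{14}=1.$$

Gram vectors of a completion must have $\phi_1=\phi_2$ and $\phi_3=-\phi_4$. This forces $c_{23}=-c_{14}$, a contradiction. □

**Lemma 4.3.** *If a block has $E$ edges of $\Gamma$ and maximum degree $\Delta$, then at least $E-2\Delta^2$ basis elements have their support in that block.*

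**Proof.** Call an edge of $\Gamma$ in the block *marked* if it is the support of a basis element. Let $f$ edges be unmarked. The marked edges account for $E-f$ basis elements, so we may assume $f>2\Delta^2$.

Call two edges *separated* if they are disjoint and no edge of $\Gamma$ joins them. An edge fails to be separated from at most $2\Delta^2$ edges, itself included. So there are at least $f(f-2\Delta^2)/2$ separated pairs of unmarked edges.

The four ends of such a pair induce a cycle in $H$. The support given by Lemma 4.2 equals neither edge, so it meets both. It therefore contains two probes that are nonadjacent in $\Gamma$, and its basis element has not yet been counted.

Fix two such probes for each of these basis elements. A separated pair whose ends contain the support has one edge through each of the two probes. So one basis element serves at most $\Delta^2$ pairs. The total number of basis elements is at least

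$$E-f+\frac{f(f-2\Delta^2)}{2\Delta^2}\ \ge\ E-2\Delta^2.\qquad□$$

## 5. The final bound

**Theorem 5.1.** *Let $k\ge2$, $m_1\ge\dots\ge m_k\ge k+4$ and $n=\sum m_i$. Suppose that $d$ different sizes occur, $\ell$ of them more than once, and put $g=\binom d2+\ell$. Then*

$$g\,(n-8kn^{2/3})\le\nu(m)\le gn+1.$$

*In particular, $\nu(m)=(1+o(1))\,gn$ when $k=o(n^{1/3})$.*

**Proof.** The upper bound is Lemma 2.1. Consider a formulation with $r$ equations, and suppose that some index is large.

By Lemma 2.3 and Theorem 3.1, $\mathcal K$ has a standard representation with at most $r$ equations. By Lemma 2.2, the cone $C$ in (4.2) has a strictly feasible LMI representation $F$ that satisfies (2.4) and has at most $r$ auxiliary variables. Since $C$ is pointed, $F(c,y)=0$ implies $c=0$. So $\pi(F(c,y))=c$ defines a lift of $C$ with kernel of dimension at most $r$.

Lemmas 4.1 and 4.3 now give $r\ge\sum(E-2\Delta^2)$, where the sum is over all blocks. By (4.1), a block with $h$ channels contributes at least $\binom{h+1}2(qs-4s^2)$. The coefficients $\binom{h+1}2$ for one large index sum to $g$. So (3.1) yields

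$$r\ \ge\ g\sum_{p\text{ large}}\big(m_p-8(km_p)^{2/3}\big).$$

This inequality is trivially true if no index is large. The terms for the remaining indices are nonpositive, so we may sum over all $p$. By concavity, $\sum_p(km_p)^{2/3}\le kn^{2/3}$, which proves the lower bound. □

**Remark 5.1.** For $k=4$ and $n\to\infty$, with all sizes at least $8$, the relaxation in [14] has $6n+1$ equations. Theorem 5.1 gives the following limits, where different letters denote different sizes.

| Sizes | $a,a,a,a$ | $a,a,a,b$ | $a,a,b,b$ | $a,a,b,c$ | $a,b,c,d$ |
|---|---|---|---|---|---|
| $\lim\nu(m)/n$ | 1 | 2 | 3 | 4 | 6 |

**Remark 5.2.** Exactness in Definition 1.1 is essential as long as the order is unrestricted. Optimization over a polytope is an SDP with one equation, using one diagonal entry per vertex. Hence one equation suffices both for the true optimum of GP and for arbitrarily close polyhedral approximations of $\mathcal Z$.

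## 6. Conclusion

For sets of size at least $k+4$ and $k=o(n^{1/3})$, we have determined asymptotically the number of equations needed to compute the Wolkowicz–Zhao bound exactly by an SDP of the form (1.3). With distinct sizes, the relaxation of [14] is asymptotically minimal in both its number of equations and its order. Each statement holds with no limit on the other parameter.

The bound on equations is informative only for $n>512k^3$. It limits the size of the Newton system, and does not limit the cost of solving that system by exploiting structure. We leave open whether the error term can be made independent of $n$, and whether order $gn$ equations remain necessary for larger $k$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\mathcal S^M$, $\mathcal S^M_+$ | symmetric and positive semidefinite matrices of order $M$ |
| $\mu(A)$ | the Wolkowicz–Zhao bound |
| $\nu(m)$ | least number of equations in a formulation of $\mu$ |
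| $d$, $\ell$, $g$ | number of different sizes, number of repeated sizes, $\binom d2+\ell$ |
| $\mathcal Z$, $K$ | projected feasible set and its cone |
| $\mathcal K$ | model cone (3.2) |
| $\Gamma$, $H$ | graph of the equations (3.2), and its complement within blocks |
| $C_H$ | cone of completable matrices with pattern $H$ |
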